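# Matching bounds on the computation rate of matrix-free receding horizon stabilization for time-varying linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the worst-case number of model evaluations per sample that feedback stabilization requires is determined up to a constant factor. The controller knows the plant only through one-step evaluations of the state equation and its adjoint. The plants are unconstrained and time-varying, have bounded system matrices, and admit a state feedback with $\ell_2$ gain at most $\Gamma$. For linear plants, with stability required uniformly in the dimension, the minimum is of order $\Gamma\log\Gamma$. A deterministic multirate continuation method attains this order without a terminal cost, a preconditioner or an initial solution, and it also stabilizes smooth nonlinear plants locally. The lower bound covers all controllers, including randomized ones. Methods that sweep the whole horizon in every iteration, such as continuation/GMRES, need at least order $\Gamma^2$ evaluations per sample on the same class.

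*Keywords:* Receding horizon control; Real-time optimization; Continuation method; Oracle complexity; Stabilization

## 1. Introduction

A receding horizon controller has only one sampling period in which to compute. Real-time algorithms therefore carry an approximate solution from one sample to the next and spend a fixed amount of work on it. The continuation/GMRES method (C/GMRES) of Ohtsuka (2004) does this without forming a Jacobian or solving a Riccati equation. With $k_{\max}$ Krylov iterations, it passes through the state and costate equations $k_{\max}+3$ times per sample. Its error analysis assumes that these iterations reduce the residual sufficiently and that the closed loop stays in a given set. This leaves open how much computation is actually needed, by C/GMRES or by any other method.

Subsequent work has supplied sufficient conditions. Stability has been proved for sufficiently fast sampling or sufficiently many iterations (Diehl, Findeisen, Allgöwer, Bock, & Schlöder, 2005; Graichen & Kugi, 2010; Zanelli, Tran-Dinh, & Diehl, 2021). For linear time-invariant plants, Liao-McPherson, Skibik, Leung, Kolmanovsky, and Nicotra (2022) give explicit iteration counts. These use a Riccati solution as the terminal weight and depend on the condition number of the condensed Hessian, which can grow exponentially with the horizon. Other schemes are stable with any number of iterations, but they rely on terminal ingredients or feasible plans obtained beforehand (Scokaert, Mayne, & Rawlings, 1999; Feller & Ebenbauer, 2017). Preconditioning accelerates C/GMRES at the cost of building the preconditioner (Knyazev, Fujii, & Malyshev, 2015).

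Necessary conditions are known for related questions. The data-rate theorem gives the communication needed for stabilization (Tatikonda & Mitter, 2004). Oracle complexity gives the number of matrix–vector products needed to solve one linear equation (Nemirovsky & Yudin, 1983; Dereziński, Epperly, & Meyer, 2026). Neither gives the computation needed for stabilization. A controller does not have to solve any particular equation, and it can distribute its work over future stages and reuse it later.

In this paper, every evaluation of a single stage of the model is counted, and the plants are classified by their best achievable $\ell_2$ gain $\Gamma$. For unconstrained time-varying linear plants of arbitrary dimension with bounded system matrices, three results are proved.

1. Order $\Gamma\log\Gamma$ evaluations per sample suffice, with a horizon of order $\Gamma$. This equals the work of $O(\log\Gamma)$ sweeps of the horizon.
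2. In the worst case, every controller that stabilizes uniformly in the dimension needs this order, including the logarithm.
3. A controller built from full sweeps needs at least order $\Gamma$ sweeps over at least order $\Gamma$ stages.

The algorithm gives the same budget to each dyadic range of look-ahead distances. The lower bound shows that work for different ranges cannot be shared, except for a constant factor. The upper bound extends to local stabilization of nonlinear plants and to near-optimal tracking for linear plants.

Several ingredients come from earlier work. Feeding back the residual and starting from an empty horizon are ideas of Ohtsuka (2004). Near and far stages are treated differently by Frasch, Wirsching, Sager, and Bock (2012) and by Shin and Zavala (2023). The inner solver is a variant of the primal–dual method of Chambolle and Pock (2011), with deterministic multirate dual updates as introduced by Zhang and Jaillet (2025). The lower bound uses chains divided among oracles (Woodworth & Srebro, 2016), zero-respecting computations (Carmon, Duchi, Hinder, & Sidford, 2020), and random rotations (Chewi, de Dios Pont, Li, Lu, & Narayanan, 2024). The versions needed here are proved in full.

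The remainder of the paper has the following structure. Section 2 formulates the problem, Section 3 presents the algorithm, and Section 4 states the results. Section 5 constructs the worst-case plants, and Section 6 concludes. The proofs are in the Appendices.

Norms are Euclidean, $\ell_2$ or induced norms. Intervals consist of integers, and $r|_I$ is the restriction of a sequence $r$ to $I$. The letters $c$ and $C$ denote positive constants that depend only on the bound $M$ in Assumption 1.

## 2. Real-time stabilization problem

We consider the sampled plant

$$x_{t+1}=f_t(z_t)+w_{t+1},\qquad x_0=w_0,\qquad z_t:=(x_t,u_t), \tag{1}$$

with state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathbb R^{n_u}$ and disturbance $w_t$. Each $f_t$ is differentiable and $f_t(0)=0$. Let $G_t=[A_t\ B_t]:=f_t'(0)$, and define

$$(Dz)_0:=x_0,\qquad (Dz)_t:=x_t-G_{t-1}z_{t-1}.$$

The plant is *linear* if $f_t(z)=G_tz$, in which case (1) reads $Dz=w$.

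**Assumption 1.** $\|G_t\|\le M$ for all $t$.

**Assumption 2.** There is a causal (block lower triangular) linear operator $\Phi$ on $\ell_2$ with $D\Phi=I$ and $\|\Phi\|\le\Gamma$.

For $M\ge1$ and $\Gamma\ge2$, let $\mathcal P(M,\Gamma)$ be the class of plants, of all finite dimensions, that satisfy both assumptions. We put $L:=M+1$, so that $\|D\|\le L$.

Assumption 2 says that some linear state feedback gives the linearized plant a gain of at most $\Gamma$ from $w$ to $z$. The operator $\Phi$ is its closed-loop response, as in Anderson, Doyle, Low, and Matni (2019). That feedback is not given to the controller.

A *stage evaluation* at stage $\tau$ returns one of

$$f_\tau(z),\qquad f_\tau'(z)v,\qquad f_\tau'(z)^{\mathrm T}\lambda$$

for arguments chosen by the controller. The first two are *forward* evaluations. The third is an *adjoint* evaluation, which is what one step of the costate equation requires.

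A *controller of rate $R$* knows $M$, $\Gamma$ and the dimensions. At each time $t$ it measures $x_t$, makes at most $R$ adaptively chosen stage evaluations, and selects $u_t$. Its rules are measurable and may be randomized. Its memory and arithmetic are unlimited. It may evaluate any stage, and it has *horizon* $N_h\ge1$ if at time $t$ it evaluates only stages $\tau<t+N_h$.

The controller *uniformly stabilizes* a class of plants if there are $\beta$ and $\gamma<1$ such that

$$\mathbb E\|x_t\|\le\beta\gamma^t\|x_0\|$$

for all plants in the class, all $x_0$ and all $t$, when $w_1=w_2=\dots=0$. Let $R^*(M,\Gamma)$ be the least rate at which the linear plants in $\mathcal P(M,\Gamma)$ can be uniformly stabilized.

Uniformity in the dimension matters here, because $n_x+n_u$ evaluations reveal a linear stage completely. The quantity $R^*$ describes plants that are too large for this, which is the setting in which matrix-free methods are needed.

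## 3. Multirate continuation method

Let $N$ be the smallest power of $4$ with $N\ge12(2^{16}+3M)L\Gamma$, and put $\eta:=6L\Gamma/N$. Then

$$N\le C\Gamma,\qquad (2^{16}+3M)\eta\le\tfrac12. \tag{2}$$

### 3.1. Multirate solver

Let $r$ be a residual of the state equation supported in $I=[s,s+\ell)$, where $\ell\le N$. We solve $Dz=r$ approximately on the window $W:=[s,s+2N)$, updating distant rows less often than near ones. Let $D_W$ be the part of $D$ whose rows and columns lie in $W$.

**Algorithm 1.** $(\hat z,r'):=\mathtt{MR}(I,r)$.

1. For $t\in W$, let $i_t\ge0$ be the least integer with $t-s<2^{i_t}\ell$. Set
$$p_t:=\min\{4^{i_t},N\},\quad \sigma_t:=\frac1{9L^2p_t^3},\quad y_t^0:=0,\quad \delta_t^{-1}:=-\sigma_tp_tr_t,\quad z_t^0:=0.$$
2. For $k=0,\dots,N-1$, with $j:=\lfloor k/p_t\rfloor$ in row $t$:

   (a) Set $\hat y_t^k:=y_t^j+\delta_t^{j-1}$ and $z^{k+1}:=z^k-D_W^{\mathrm T}\hat y^k$.

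   (b) In every row with $k+1=(j+1)p_t$, set
$$\delta_t^j:=\sigma_t\sum_{k'=jp_t+1}^{(j+1)p_t}(D_Wz^{k'}-r)_t,\qquad y_t^{j+1}:=y_t^j+\delta_t^j.$$
3. Set $\bar z:=N^{-1}\sum_{k=1}^Nz^k$ and $\chi_t:=\min\{1,(s+2N-1-t)/N\}$. Return $\hat z_t:=\chi_t\bar z_t$, extended by zero outside $W$, and $r':=r-D\hat z$.

The multiplier $\hat y_t^k$ is constant for $p_t$ consecutive iterations. The sum in (b) can be formed before $G_{t-1}$ is applied. Row $t$ therefore costs one adjoint and one forward evaluation per $p_t$ iterations.

### 3.2. Combination of the time scales

The controller stores a plan $\tilde z=(\tilde x,\tilde u)$ and a sequence $\rho$ of untreated residuals. Both are initially zero. An interval $I=[s,s+\ell)$ is *dyadic* if $\ell\in\{1,2,4,\dots,N\}$ and $\ell$ divides $s$. Each dyadic interval with $s\ge2\ell$ has a *job*, which starts at time $s-2\ell$ and is delivered at time $s-\ell$.

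**Algorithm 2** (Multirate continuation). At each time $t$:

1. Measure $x_t$ and add $d_t:=x_t-G_{t-1}z_{t-1}$ to $\rho_t$, where $d_0:=x_0$.
2. For every job $I$ delivered now, add $\hat z_I$ to $\tilde z$ and $r_I'$ to $\rho$.
3. For $\tau=t$ and then $\tau=t+1$, add $\rho_\tau$ to $\tilde x_\tau$, add $A_\tau\rho_\tau$ to $\rho_{\tau+1}$, and set $\rho_\tau:=0$.
4. For every job $I$ starting now, set $r_I:=\rho|_I$ and then $\rho|_I:=0$. Begin computing $(\hat z_I,r_I'):=\mathtt{MR}(I,r_I)$.
5. Spend up to $9N$ stage evaluations on each running job, and apply $u_t:=\tilde u_t$.

The intervals $[t+2\ell,t+3\ell)$ in Step 4 are disjoint. One job of each length runs at any time, and Lemma A.1 shows that every job finishes before it is due.

## 4. Complexity analysis

### 4.1. Sufficient rate

**Theorem 3.** *Algorithm 2 has horizon $4N\le C\Gamma$ and rate at most $9N(1+\log_2N)+3\le C\Gamma\log\Gamma$. There is $C_1=C\Gamma^5$ such that the following hold for plants in $\mathcal P(M,\Gamma)$.*

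*(i) If the plant is linear, then for every $w$,*

$$\|z_t\|\le C_1\sum_{\tau=0}^te^{-(t-\tau)/N}\|w_\tau\|. \tag{3}$$

*(ii) If $\|f_t(z)-G_tz\|\le K\|z\|^2$ for all $t$ and $z$, and $\sup_t\|w_t\|\le(72KC_1^2N^2)^{-1}$, then (3) holds with $2C_1$ and $2N$ in place of $C_1$ and $N$.*

The same order of computation also gives accurate optimal tracking. Let $\Pi$ be the orthogonal projector onto $\ker D$. For a reference $z^{\mathrm r}\in\ell_2$, the sequence $\Pi z^{\mathrm r}$ minimizes $\sum_t\|z_t-z_t^{\mathrm r}\|^2$ over the undisturbed trajectories of a linear plant with $x_0=0$. For another initial state, the minimizer differs by a sequence that tends to zero. Appendix A extends $\Pi$ to bounded references.

**Corollary 4.** *Let $0<\epsilon\le1$, and let a bounded reference be known in advance. There is a controller of rate at most $C\Gamma\log(\Gamma/\epsilon)$ such that, for every linear plant in $\mathcal P(M,\Gamma)$ with $w_1=w_2=\dots=0$ and every $x_0$,*

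$$\limsup_{t\to\infty}\|z_t-(\Pi z^{\mathrm r})_t\|\le\epsilon\sup_t\|z^{\mathrm r}_t\|.$$

### 4.2. Necessary rate

**Theorem 5.** *Let $J\ge1$ be an integer, $m=256^J$, $M\ge3$ and $\Gamma\ge6\cdot2^{40}m$. Let a controller have rate $R<mJ$, and let $T$ be a positive multiple of $m$. Then there are a linear plant in $\mathcal P(M,\Gamma)$ and a unit vector $x_0$ such that, without further disturbances,*

$$\|x_T\|\ge\frac{2^{T/m}}{2\sqrt J}$$

*with probability at least $0.9$.*

The proof uses only the total number of evaluations up to time $T$. Saving evaluations for later samples, or making all of them at time zero, does not help.

A controller *uses $k$ sweeps* if, in each sample, its adjoint evaluations form at most $k$ groups of consecutive evaluations. C/GMRES applied to (1) uses $k_{\max}+3$ sweeps.

**Theorem 6.** *Let $M\ge3$ and $\Gamma\ge6$, and consider a controller of finite rate.*

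*(i) If it uses $k$ sweeps and uniformly stabilizes the linear time-invariant plants in $\mathcal P(M,\Gamma)$, then $k\ge\Gamma/6$.*

*(ii) If it has horizon $N_h$ and uniformly stabilizes the linear plants in $\mathcal P(M,\Gamma)$, then $N_h>\Gamma/6-1$.*

### 4.3. Main result

**Theorem 7.** *For $M\ge3$ and $\Gamma\ge6$,*

$$c\,\Gamma\log\Gamma\le R^*(M,\Gamma)\le C\,\Gamma\log\Gamma.$$

*A controller that uniformly stabilizes the same plants by a fixed number of sweeps per sample, each visiting every stage of a fixed horizon, has rate at least $(\Gamma/6)(\Gamma/6-1)$.*

**Proof.** The upper bound is Theorem 3(i). For $\Gamma\ge6\cdot2^{48}$, apply Theorem 5 with the largest admissible $J$. Then $mJ\ge c\Gamma\log\Gamma$, and letting $T\to\infty$ excludes uniform stabilization at every rate below $mJ$. A controller of rate $R$ uses at most $R$ sweeps, so Theorem 6(i) covers the remaining bounded range of $\Gamma$. The last statement follows by multiplying the two bounds of Theorem 6. $\square$

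## 5. Worst-case example

### 5.1. One time scale

Take $J$, $m$ and $T$ as in Theorem 5, and put

$$g:=2^{40},\qquad h:=4J,\qquad H:=mJT+1,\qquad \ell_j:=16^{J+j}\quad(1\le j\le J).$$

Fix $\ell=\ell_j$ and let $n:=\ell/2$. Then $2^h=\sqrt m$ and $n+h+40\le\ell\le m$.

Let $\alpha$ range over the words of length $1\le|\alpha|\le H$ in the letters $0,\dots,n-1$, and let $a(\alpha)$ be the last letter of $\alpha$. Let $V$ be the set of pairs $(\alpha,k)$ with $0\le k\le m$. In $\mathbb R^V$, with unit vectors $e_{\alpha,k}$, define

$$\xi:=\frac1{\sqrt n}\sum_ae_{a,0},\qquad b_{\alpha,k}:=e_{\alpha,k}-e_{\alpha,k+1}\quad(k<m),\qquad b_{\alpha,m}:=e_{\alpha,m}-\frac1{2\sqrt n}\sum_ae_{\alpha a,0}.$$

The last sum is omitted when $|\alpha|=H$. With $c_\alpha:=2^{1-|\alpha|}n^{-|\alpha|/2}$, telescoping gives

$$\xi=\sum_\alpha c_\alpha\sum_{k=0}^mb_{\alpha,k},\qquad \sum_\alpha c_\alpha^2\le\frac43. \tag{4}$$

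The state coordinates, called *nodes*, are indexed by $V^i$ for $1\le i\le T/\ell+1$. The input coordinates, called *links*, are indexed by $V^i$ for $1\le i\le T/\ell$. We call $i$ the *generation* and write an element of $V^i$ as $(v,\alpha,k)$ with $v\in V^{i-1}$.

For $1\le i\le T/\ell$, *block* $i$ consists of the stages $t=(i-1)\ell+\tau$ with $0\le\tau<\ell$. In this block, $A_t$ and $B_t$ vanish on all generations other than $i$. On generation $i$ they act as follows.

- $B_t$ maps the link $(v,\alpha,k)$ to $e_v\otimes b_{\alpha,k}$ if $\tau=a(\alpha)$, and to zero otherwise.
- $A_t$ multiplies the node $(v,\alpha,k)$ by
$$\begin{cases}0&\text{if }k\ge1\text{ and }\tau\le a(\alpha),\\ 2&\text{if }k\ge1\text{ and }a(\alpha)<\tau\le a(\alpha)+h,\\ 2&\text{if }\tau\ge\ell-40,\\ 1&\text{otherwise.}\end{cases}$$
- At $\tau=\ell-1$, this multiplication is followed by the isometry $y\mapsto y\otimes\xi$ into generation $i+1$.

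For $t\ge T$ we set $G_t:=0$.

By (4), a controller that knows the plant can cancel a state $y\otimes\xi$ within one block. A controller that must discover the links needs many evaluations at each of many stages. Whatever it leaves is amplified and becomes a new problem in the next block.

### 5.2. All time scales

The worst-case plant is the direct sum of the $J$ plants with $\ell=\ell_1,\dots,\ell_J$. Its initial state is $J^{-1/2}\xi$ in generation 1 of each summand, and zero elsewhere. One stage evaluation acts on all summands at once. Lemma B.4 shows that their costs nevertheless add up, and this is the source of the logarithm.

## 6. Conclusions

For time-varying linear plants with bounded system matrices and achievable gain $\Gamma$, the worst-case cost of dimension-independent stabilization has been shown to be of order $\Gamma\log\Gamma$ stage evaluations per sample. A continuation method attains this order when its work is divided equally among dyadic look-ahead distances. Sweeping the whole horizon in every iteration loses a factor of order at least $\Gamma/\log\Gamma$.

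The results concern orders of growth. The constants and the transient bound $C\Gamma^5$ have not been optimized and are not tuning rules. The nonlinear result is local, and constraints are not treated. For linear time-invariant plants, the minimum rate lies between $\Gamma/6$ and $C\Gamma\log\Gamma$, and the need for the logarithm remains open.

## Appendix A. Proofs of the upper bounds

### A.1. Analysis of the multirate solver

**Lemma A.1.** *Under Assumptions 1 and 2, Algorithm 1 uses at most $9N\ell$ stage evaluations. Its outputs are supported in $W$ and satisfy*

$$\|\hat z\|\le3\Gamma\|r\|,\qquad \big\|r'|_{[s,s+2^i\ell)}\big\|\le8^i\eta\|r\|\quad(i=0,1,\dots).$$

**Proof.** We have $1/p_t\le4^{-i_t}+1/N$ and $\sum_t4^{-i_t}\le3\ell/2$. Step 2 therefore takes at most $\sum_t2N/p_t\le3N\ell+4N$ evaluations. Step 3 takes at most $2N$.

By causality, $z^*:=(\Phi r)|_W$ satisfies $D_Wz^*=r$ and $\|z^*\|\le\Gamma\|r\|$. Put $z^k:=0$ for $k<0$, and define

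$$e^k:=z^k-z^*,\qquad v^k:=z^{k+1}-z^k,\qquad |y|^2:=\sum_t\sigma_t^{-1}\|y_t\|^2.$$

The updates give the identities

$$\|e^{k+1}\|^2-\|e^k\|^2+\|v^k\|^2=-2\langle\hat y^k,D_We^{k+1}\rangle,$$

$$2\langle y_t^j+\delta_t^{j-1},\delta_t^j\rangle=\|y_t^{j+1}\|^2-\|y_t^j\|^2+\|\delta_t^{j-1}\|^2-\|\delta_t^j-\delta_t^{j-1}\|^2.$$

Fix $0\le k_0\le N$, let $j_t:=\lfloor k_0/p_t\rfloor$, and write

$$y_t:=y_t^{j_t},\qquad \delta_t:=\delta_t^{j_t-1},\qquad \tilde\delta_t:=\sigma_t\sum_{k=j_tp_t+1}^{k_0}(D_We^k)_t.$$

Sum the first identity over $k<k_0$, and use the second on every completed period. This yields

$$\|e^{k_0}\|^2+|y|^2+\sum_{k<k_0}\|v^k\|^2\le\|z^*\|^2+\sum_t\sum_{0\le j<j_t}\frac{\|\delta_t^j-\delta_t^{j-1}\|^2}{\sigma_t}+2(|y|+|\delta|)|\tilde\delta|. \tag{A.1}$$

Next,

$$\delta_t^j-\delta_t^{j-1}=\sigma_t\sum_{k=jp_t}^{(j+1)p_t-1}\ \sum_{i=0}^{p_t-1}(D_Wv^{k-i})_t.$$

This sum has $p_t^2$ terms, and each $v^k$ occurs at most $p_t$ times over all $j$. By the Cauchy–Schwarz inequality, the double sum in (A.1) is at most

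$$\sum_{k<k_0}\sum_t\sigma_tp_t^3\|(D_Wv^k)_t\|^2\le\sum_{k<k_0}\|v^k\|^2.$$

Consequently,

$$\|e^{k_0}\|^2+|y|^2\le\|z^*\|^2+2(|y|+|\delta|)|\tilde\delta|. \tag{A.2}$$

Let $E:=\max_{k\le N}\|e^k\|$. Rows with the same period $p$ have the same summation range in $\delta$, and also in $\tilde\delta$. Together they contribute at most $p^2L^2E^2/(9L^2p^3)$ to each of $|\delta|^2$ and $|\tilde\delta|^2$. Summing over the powers of $4$ gives $|\delta|,|\tilde\delta|\le E/2$.

Using $2|y||\tilde\delta|\le|y|^2+|\tilde\delta|^2$ in (A.2), we obtain $E^2\le\|z^*\|^2+3E^2/4$. Hence $E\le2\|z^*\|$ and $\|\hat z\|\le\|\bar z\|\le3\Gamma\|r\|$.

At $k_0=N$ we have $\tilde\delta=0$ and $y_t=\sigma_tN(D_W\bar z-r)_t$. Then (A.2) gives

$$\sum_tp_t^{-3}\|(D_W\bar z-r)_t\|^2\le(3L\Gamma\|r\|/N)^2. \tag{A.3}$$

Since $\chi_{s+2N-1}=0$, the residual $r'$ vanishes outside $W$. Since $\chi=1$ on $I$, inside $W$ it equals

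$$r_t'=\chi_t(r-D_W\bar z)_t-(\chi_t-\chi_{t-1})G_{t-1}\bar z_{t-1},$$

where the second term is absent at $t=s$. The sequence of second terms has norm at most $3M\Gamma\|r\|/N$. On $[s,s+2^i\ell)$ we have $p_t\le4^i$, so (A.3) gives the last claim. $\square$

### A.2. Analysis of the closed loop

**Proof of Theorem 3.** A job runs for $\ell$ samples and finishes by Lemma A.1. There are $1+\log_2N$ lengths, and Steps 1 and 3 take three evaluations. A job running at time $t$ has $s\le t+2N$. This proves the bounds on the rate and the horizon.

*The plan agrees with the plant.* Every step preserves the identity

$$D\tilde z+\rho+\sum_{I\text{ running}}r_I=(d_0,\dots,d_t,0,\dots).$$

At the end of sample $t$, the sequence $\rho$ and all running $r_I$ vanish up to row $t+1$. Sample $t$ does not change the plan before stage $t$. By induction, $\tilde z_t=z_t$ at the end of that sample.

The plan is a linear function of $d$. It therefore suffices to bound its response to a sequence with a single nonzero entry $d_\tau$.

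*Where the residuals go.* Step 3 turns $d_\tau$ into the contribution $A_{\tau+1}A_\tau d_\tau$ to the job $\{\tau+2\}$.

Now let $I=[s,s+\ell)$ be delivered at $t_0=s-\ell$. If $\ell=1$, the entry of $r_I'$ in row $s$ is multiplied by $A_s$ and passed to the job $\{s+1\}$. Apart from this case, every entry of $r_I'$ lies in a row $\ge t_0+2$. Among nested dyadic intervals, longer ones start earlier. The entry is therefore collected by the longest dyadic interval $I'=[s',s'+\ell')$ that contains its row and satisfies $s'-2\ell'\ge t_0$. We claim that

$$\ell'\ge\ell/2,\qquad s'<s+2N,\qquad I'\subset[t_0+2\ell',t_0+6\ell'). \tag{A.4}$$

The first relation is trivial for $\ell=1$. For $\ell\ge2$, the dyadic interval of length $\ell/2$ containing the row begins at or after $s$, so it is eligible. The second relation holds because $r_I'$ is supported in $W$. For $\ell'=N$, the third follows from the second. For $\ell'<N$, the dyadic parent of $I'$ is not eligible. Its left end is thus less than $t_0+4\ell'$, which gives the third relation.

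By (A.4), at most four intervals of each length $\ell'$ receive a part of $r_I'$, and these parts lie in $[s,s+8\ell')$. By Lemma A.1, each has norm at most $512(\ell'/\ell)^3\eta\|r_I\|$.

*Contraction.* Give the job $I$ the weight $\mu_I:=\ell^{-4}e^{s/N}$. The sum of the weighted norms that $I$ passes to later jobs is at most

$$\Big(4\cdot512\,e^2\sum_{\ell'\ge\ell/2}\frac{\ell}{\ell'}+3M\Big)\eta\,\mu_I\|r_I\|\le(2^{16}+3M)\eta\,\mu_I\|r_I\|\le\tfrac12\mu_I\|r_I\|,$$

where $\ell'$ runs over powers of two and (2) was used. Sum over the jobs started by a finite time, and then let that time increase. We obtain

$$\sum_I\mu_I\|r_I\|\le2M^2e^{(\tau+2)/N}\|d_\tau\|. \tag{A.5}$$

The entry $z_t$ is the sum of the $(\hat z_I)_t$ with $t-2N<s\le t$ and of the additions to $\tilde x_t$ in Step 3. These additions are $d_t$, $A_{t-1}d_{t-1}$ and $(r'_{\{t\}})_t$, where present. For the jobs involved, $\|r_I\|\le N^4e^{2-t/N}\mu_I\|r_I\|$. Lemma A.1, (A.5) and superposition now give

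$$\|z_t\|\le C_1\sum_{\tau\le t}e^{-(t-\tau)/N}\|d_\tau\|,\qquad C_1=C\Gamma^5. \tag{A.6}$$

For a linear plant $d=w$, which proves (i).

*Nonlinear plants.* In (ii), $d_0=w_0$ and $\|d_\tau\|\le\|w_\tau\|+K\|z_{\tau-1}\|^2$. Put $\bar w:=\sup_t\|w_t\|$ and $S_t:=\sum_{\tau\le t}e^{-(t-\tau)/(2N)}\|w_\tau\|$. For $1\le\tau\le t$,

$$S_{\tau-1}\le3N\bar w,\qquad S_{\tau-1}\le2e^{(t-\tau)/(2N)}S_t.$$

If $\|z_\tau\|\le2C_1S_\tau$ for all $\tau<t$, then (A.6) gives

$$\|z_t\|\le C_1S_t+72KC_1^3N^2\bar wS_t\le2C_1S_t.$$

Induction completes the proof. $\square$

**Proof of Corollary 4.** We use polynomial approximation of banded operators, as in Demko, Moss, and Smith (1984). Since $\Phi^{\mathrm T}D^{\mathrm T}=I$, the spectrum of $D^{\mathrm T}D$ lies in $\{0\}\cup[\Gamma^{-2},L^2]$. Let $q_i$ be the Chebyshev polynomial of degree $i$ for $[\Gamma^{-2},L^2]$, normalized by $q_i(0)=1$, and put $\Pi_i:=q_i(D^{\mathrm T}D)$. Then $\|\Pi_i-\Pi\|\le2e^{-2i/(L\Gamma)}$.

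The operator $D^{\mathrm T}D$ is block tridiagonal, so $\Pi_{i+1}-\Pi_i$ has at most $2i+3$ nonzero block diagonals. Its gain in the supremum norm is therefore at most $4\sqrt{2i+3}\,e^{-2i/(L\Gamma)}$. Hence $\Pi_i$ converges on bounded sequences, and we denote the limit by $\Pi$ as well. The same estimate applied to $D\Pi_i$ shows that $D\Pi=0$ there. For $0<\epsilon'\le1$, some $k\le C\Gamma\log(\Gamma/\epsilon')$ makes the supremum-norm gain of $\Pi_k-\Pi$ at most $\epsilon'$.

Replace $z_t^{\mathrm r}$ by zero for $t<k$. This changes $\Pi z^{\mathrm r}$ by an $\ell_2$ sequence, and it makes $\Pi_iz^{\mathrm r}$ vanish before stage $k-i$. At time $t$, compute entry $t+k-i$ of $\Pi_iz^{\mathrm r}$ for $i=1,\dots,k$, in this order, by the three-term recurrence. All required entries are already available, and each new entry takes at most three evaluations. Thus entry $t$ of $z^\circ:=\Pi_kz^{\mathrm r}$ is known at time $t$.

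Apply Algorithm 2 to the deviation $z-z^\circ$. Its disturbance is $w-Dz^\circ$, and $\sup_t\|(Dz^\circ)_t\|\le L\epsilon'\sup_t\|z_t^{\mathrm r}\|$. By (3), the limit superior in the corollary is at most $C\Gamma^6\epsilon'\sup_t\|z_t^{\mathrm r}\|$. Choose $\epsilon'=\epsilon/(C\Gamma^6)$. $\square$

## Appendix B. Proofs of the lower bounds

### B.1. Reduction to zero-respecting runs

Fix a linear plant, a unit vector $x_0$ and a time $T$. A *run* is a finite list of products $G_\tau z$ and $G_\tau^{\mathrm T}\lambda$ that includes, in order, the transitions $x_{t+1}=G_t(x_t,u_t)$ for $t<T$. The vector $\lambda$ is indexed by the state coordinates. The *pattern* of a run lists the stage and the type (forward, adjoint or transition) of each product.

The *reach index* of a state or input coordinate is the number of the first product whose result is nonzero in that coordinate. It is $0$ on the support of $x_0$, and $\infty$ for any other coordinate in which all results vanish. A run is *zero-respecting* if the argument of product $q$ is supported on coordinates with reach index less than $q$.

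**Lemma B.1.** *Let the plant belong to $\mathcal P(M,\Gamma)$, and let a controller of finite rate be given. Suppose that $\|x_T\|\ge\beta$ in every zero-respecting run whose pattern the controller can produce on some plant. Then there are a linear plant in $\mathcal P(M,\Gamma)$ and a unit initial state for which the controller gives $\|x_T\|\ge\beta/2$ with probability at least $0.9$. The new plant is time-invariant if the original one is.*

**Proof.** Let $Q$ bound the number of products, including transitions, and let $\nu:=14(n_x+n_u)Q$. Take $\nu$ copies of the plant, written as

$$X_{t+1}=A_tX_t+B_tU_t,\qquad X_0=x_0e_1^{\mathrm T},$$

on matrices with $\nu$ columns and the Frobenius norm. Present this plant to the controller in the coordinates $OX$ and $O'U$, where $O$ and $O'$ are independent Haar-distributed orthogonal maps of the two matrix spaces. These operations preserve Assumptions 1 and 2 and time invariance.

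Condition on the random choices of the controller, and generate $O$ only as it is needed. At each moment, $O$ has been exposed on the subspace $\mathcal E$ spanned by $X_0$ and the state parts of the arguments and results so far. By invariance of the Haar measure, its conditional law is uniform among the orthogonal maps with that restriction.

Suppose that the controller submits a vector with a nonzero component orthogonal to $O\mathcal E$. The preimage of the normalized component is uniform on the unit sphere of $\mathcal E^\perp$. We generate it by projecting a fresh standard Gaussian matrix onto $\mathcal E^\perp$ and normalizing. We treat $O'$ in the same way. The result of the product is then determined in the unrotated coordinates, and we expose $O$ and $O'$ on it.

It follows that, in the unrotated coordinates, the state or input part of every argument is a linear combination of $X_0$, parts of earlier results, and Gaussian matrices.

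Draw $Q$ Gaussian matrices of each shape in advance. Their rows span a subspace of $\mathbb R^\nu$ that has a rotation-invariant law and dimension at most $(n_x+n_u)Q$. Let $\zeta$ be the projection of $e_1$ onto its orthogonal complement. Then $\mathbb E(1-\|\zeta\|^2)\le1/14$. By Markov's inequality, $\|\zeta\|\ge1/2$ with probability at least $0.9$.

On this event, the map $X\mapsto X\zeta/\|\zeta\|^2$ has norm at most $2$. It sends $X_0$ to $x_0$, annihilates the Gaussian matrices, and commutes with all products. It therefore turns the actual computation into a zero-respecting run of the original plant with the same pattern. Hence $\|X_T\|\ge\beta/2$. By Fubini's theorem, some fixed pair $O,O'$ has the stated property. $\square$

### B.2. Analysis of the worst-case example

**Lemma B.2.** *The plant of Section 5 belongs to $\mathcal P(3,6gm)$.*

**Proof.** It suffices to treat one summand. We have $\|A_t\|\le2$. Also $\|B_t\|\le2$, because $B_t$ is the difference of two matrices with orthogonal columns of norm at most one. Hence $\|G_t\|\le3$.

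We construct $\Phi$ by superposition. Let $w^i$ be the part of $w$ with time index in block $i$, and let it evolve without input until time $i\ell$. In any coordinate, a disturbance at relative time $\tau$ is amplified by at most $g\varphi_\tau$. Here $\varphi_\tau=2^{a(\alpha)+h+1-\tau}$ for a node $(v,\alpha,k)$ of generation $i$ with $k\ge1$ and $a(\alpha)<\tau\le a(\alpha)+h$. In all other cases $\varphi_\tau=1$.

Since $\sum_\tau\varphi_\tau^2\le\ell+4m/3\le3m$, the response has norm at most $g\sqrt{3m}\|w^i\|$ at each time. Its $\ell_2$ norm over block $i$ is at most $\sqrt3\,gm\|w^i\|$. At time $i\ell$ it equals $y\otimes\xi$ with $\|y\|\le g\sqrt{3m}\|w^i\|$.

In block $i+1$, apply the input $-c_\alpha y_v$ to each link $(v,\alpha,k)$ at relative stage $a(\alpha)$. The nodes with $k\ge1$ stay at zero. The node $(v,\alpha,0)$ takes only the values $0$ and $\pm c_\alpha y_v$, and by (4) the response vanishes after $n$ stages. The squared $\ell_2$ norm of these states and inputs is at most

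$$\tfrac43(\ell+m+1)\|y\|^2\le4m\|y\|^2\le12g^2m^2\|w^i\|^2.$$

After the last block, this second part consists of $x_T$ alone and obeys the same bound. Disturbances at times $t\ge T$ vanish after one step, and we count them among the first parts.

The first parts have disjoint supports in time, and so do the second parts. Thus $\Phi$ is causal and $\|\Phi\|\le3\sqrt3\,gm\le6gm$. $\square$

Now fix a zero-respecting run with $Q\le mJT$ products. At scale $\ell$, an interval $(q,q']$ of product numbers is a *round for block $i$* if at least $n/2$ of the first $n$ stages of that block are each used by at least $m$ products in the interval.

**Lemma B.3.** *For each $j$, there are integers $0=q_0\le q_1\le\dots\le q_{T/\ell_j}\le Q$ and a partition of each $(q_{i-1},q_i]$ into rounds for block $i$ such that the total number $P_j$ of these rounds satisfies*

$$\|x_T\|\ge J^{-1/2}(g/8)^{T/\ell_j}\,8^{-P_j}.$$

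**Proof.** Work in summand $j$.

*The order of discovery.* Join two distinct coordinates whenever some $G_t$ has a nonzero entry between them, and label that edge by $t$. The resulting graph is a forest rooted at the support of the initial state. A newly reached coordinate must be adjacent to one reached earlier. By induction, the reached set always contains the ancestors of its members. A coordinate other than a root can therefore be reached only after its parent, by a product at the stage of the joining edge.

Two consequences will be used. First, the path from the node $(v,\alpha,0)$ to a node $(v,\alpha a,0)$ has $2(m+1)$ edges, all at relative stage $a(\alpha)$ of the same block. Second, the links $(v,\alpha,m)$ with $|\alpha|=H$ have depth greater than $Q$, so they are never reached.

Fix a block $i$. For a given $q$, let $q^+$ be the least $q'\le Q$ such that $(q,q']$ is a round. Put $q^+=\infty$ if there is none or if $q=\infty$. There is a set $\Lambda(q)$ of exactly $n/2$ letters whose stages are each used fewer than $m$ times strictly between $q$ and $q^+$. If the node $(v,\alpha,0)$ has reach index at least $q$ and $a(\alpha)\in\Lambda(q)$, then all nodes $(v,\alpha a,0)$ have reach index at least $q^+$.

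Put $q^{(0)}:=q$ and $q^{(r)}:=(q^{(r-1)})^+$. Call a word $a_1\cdots a_r$ *selected* if $a_s\in\Lambda(q^{(s-1)})$ for all $s\le r$. Suppose that the node $v$ has reach index at least $q$. By induction on $r$, every node $(v,\alpha,k)$ with $\alpha$ selected of length $r$ has reach index at least $q^{(r-1)}$.

*A conserved quantity.* Define a linear functional on $\mathbb R^V$ by

$$\pi(e_{\alpha,k}):=\begin{cases}2\cdot4^{|\alpha|-1}n^{-|\alpha|/2}&\text{if }\alpha\text{ is selected},\\0&\text{otherwise.}\end{cases}$$

Since $|\Lambda(\cdot)|=n/2$, we have $\pi(\xi)=1$. Likewise $\pi(b_{\alpha,k})=0$, except possibly when $|\alpha|=H$ and $k=m$. Moreover,

$$\sum_{|\alpha|=r}\pi(e_{\alpha,0})^2=8^r/4.$$

Write the state of the summand at time $i\ell$ as $y^i\otimes\xi$, where $y^0=J^{-1/2}$. All inputs applied during block $i$ lie on reached links, so $\pi$ annihilates their contributions. By the end of the block, contributions to nodes with $k=0$ have been multiplied by $g$, and those to nodes with $k\ge1$ by $g\sqrt m$. Hence, for every $v\in V^{i-1}$,

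$$y_v^{i-1}=\frac1g\sum_\alpha\pi(e_{\alpha,0})\Big(y^i_{v,\alpha,0}+\frac1{\sqrt m}\sum_{k=1}^my^i_{v,\alpha,k}\Big). \tag{B.1}$$

The coefficients in (B.1) that belong to words of length $r$ have Euclidean norm at most $8^{r/2}/g$.

*Growth.* Let $Y_i(q)$ be the norm of $y^i$ restricted to the nodes with reach index at least $q$, and put $Y_0(0):=J^{-1/2}$. The vector $y^i$ has the same support as the summand's state at time $i\ell-1$, so $Y_i(\infty)=0$. The Cauchy–Schwarz and triangle inequalities applied to (B.1) give

$$Y_{i-1}(q)\le\frac1g\sum_{r=1}^H8^{r/2}\,Y_i(q^{(r-1)}).$$

Since $\sum_{r\ge1}8^{-r/2}<1$, some $r$ satisfies

$$Y_i(q^{(r-1)})\ge g\,8^{-r}\,Y_{i-1}(q).$$

Starting from $q_0=0$, apply this with $q=q_{i-1}$ and set $q_i:=q^{(r-1)}$. All $Y_i(q_i)$ are positive, so all $q_i$ are finite. The interval $(q_{i-1},q_i]$ consists of $r-1$ rounds. Multiplying the inequalities over the blocks proves the lemma. $\square$

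**Lemma B.4.** *The numbers in Lemma B.3 satisfy*

$$Q\ge m\sum_{j=1}^J\Big(\frac{\ell_jP_j}6-T\Big).$$

**Proof.** Fix a stage $t<T$. Let $E_j(t)$ be the interval $(q_{i-1},q_i]$ of scale $j$ whose block contains $t$. Let $\mathcal R_j(t)$ be the set of rounds in its partition that contain at least $m$ products at stage $t$. By the definition of a round,

$$\sum_t|\mathcal R_j(t)|\ge\ell_jP_j/4.$$

We build a family of pairwise disjoint rounds for this stage. Start with the empty family. For $j=J,J-1,\dots,1$, delete the members that meet $E_j(t)$, and then add $\mathcal R_j(t)$.

The members are disjoint, so at most one deleted member ends beyond $E_j(t)$. Each of the others has its right end in $E_j(t)$. Let $\kappa_j(t)$ count the rounds of scales $j'>j$ whose right end lies in $E_j(t)$. The final family then has at least

$$\sum_j\big(|\mathcal R_j(t)|-1-\kappa_j(t)\big)$$

members, and each contains at least $m$ products at stage $t$.

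A given product number lies in $E_j(t)$ for at most $\ell_j$ stages $t$. Since $\ell_{j+1}=16\ell_j$,

$$\sum_j\sum_t\kappa_j(t)\le\sum_j\ell_j\sum_{j'>j}P_{j'}\le\frac1{15}\sum_{j'}\ell_{j'}P_{j'}.$$

Sum over $t$ and use $1/4-1/15\ge1/6$. $\square$

**Proof of Theorem 5.** Including the transitions, the controller makes at most $(R+1)T\le mJT$ products. For any zero-respecting run of at most that length, Lemma B.4 gives $\sum_j\ell_jP_j\le12JT$. Thus $P_j\le12T/\ell_j$ for some $j$. By Lemma B.3,

$$\|x_T\|\ge J^{-1/2}(g/8^{13})^{T/\ell_j}=J^{-1/2}2^{T/\ell_j}\ge J^{-1/2}2^{T/m}.$$

Lemmas B.1 and B.2 complete the proof. $\square$

### B.3. Analysis of full sweeps

**Proof of Theorem 6.** (i) Let $\varepsilon:=3/\Gamma\le1/2$ and $\theta:=1-\varepsilon$. Index states and inputs by $0,\dots,kT$, and let $S$ be the truncated shift $e_i\mapsto e_{i+1}$. Take

$$A=2I,\qquad B=I-\theta S,\qquad x_0=e_0.$$

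Then $\|[A\ B]\|\le3$. The feedback $u=-2B^{-1}x$ has gain at most $\sqrt{1+4/\varepsilon^2}\le\Gamma$.

Consider a zero-respecting run. An adjoint product cannot increase the largest reached state index, and it reaches no input index beyond that one. A forward product or transition can reach a new state index only up to one more than the largest reached input index. After $kT$ groups of adjoint products, the reached input indices are therefore less than $kT$.

On those inputs, the functional $x\mapsto\sum_i\theta^{-i}x_i$ annihilates $Bu$. Its value at $x_T$ is thus $2^T$. Since $\theta\ge4^{-\varepsilon}$,

$$\|x_T\|\ge\frac{2^{(1-2\varepsilon k)T}}{\sqrt{kT+1}}.$$

If $k<\Gamma/6$, this is unbounded in $T$, and Lemma B.1 excludes uniform stabilization.

(ii) Suppose that $\ell:=N_h+1\le\Gamma/6$. Take two states and one input, and divide time into blocks of length $\ell$. The first stage of each block is $x^+=x+u(1,-1)^{\mathrm T}$. The last stage is $x^+=(3x^{(\omega)},0)^{\mathrm T}$, where $x^{(\omega)}$ is component $\omega\in\{1,2\}$ and $\omega$ depends on the block. The remaining stages are $x^+=x$. Assumption 1 holds with $M=3$.

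To verify Assumption 2, let the disturbance $w^i$ of block $i$ evolve freely to the end of that block. The response has $\ell_2$ norm at most $\ell\|w^i\|$ there, and it leaves a state $(y,0)$ with $|y|\le3\sqrt\ell\|w^i\|$. In the next block, an input $u\in\{0,-y\}$ places $y$ in the component that will be discarded. The resulting gain is at most $\ell+3\sqrt{\ell(\ell+1)}\le6\ell\le\Gamma$.

Now choose the values of $\omega$ independently and uniformly, and let $x_0=(1,0)$. At the first stage of a block, the controller cannot yet evaluate the last stage. From a state $(y,0)$, the conditional expectation of the norm at the start of the next block is therefore

$$\tfrac32\big(|y+u|+|u|\big)\ge\tfrac32|y|.$$

Hence, for every $i$, some fixed plant gives $\mathbb E\|x_{i\ell}\|\ge(3/2)^i$. This excludes uniform stabilization. $\square$
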